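# Repeated Incremental Network Optimization: $2^{\Omega(m)}$ Rounds When Two Suffice

Claude

*Autonomous unpublished manuscript*

In the incremental minimum cost flow problem, a feasible flow is replaced by a cheapest feasible flow within $\ell_1$ distance $k$. We study how many rounds are needed to reach an optimum when this step is repeated. If the nearest optimum is at distance $D$, then $\lceil D/k\rceil$ well-chosen changes suffice. We construct networks with $m$ arcs, only $n=O(\sqrt m)$ nodes, and exponentially large integer costs, in which two changes suffice but optimal increments take $2^{\Omega(m)}=2^{\Omega(n^2)}$ rounds. The bound holds under every tie-breaking rule and for every $k\le D/2$. We also show that, for arbitrary real costs and capacities, optimal increments never take more than $\lceil D/k\rceil\,2^{O(m\log\log m)}$ rounds. For superincreasing costs, the worst-case ratio to $\lceil D/k\rceil$ is $2^{\Theta(m)}$.

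*Subject classifications:* networks/graphs: flow algorithms; analysis of algorithms: lower bounds.

## 1. Introduction

An incremental optimization problem consists of an optimization problem, a current feasible solution, and a budget $k$ on the amount of change. Its answer is the best solution that can be reached within the budget. Şeref et al. (2009) introduced this model for six network problems. They showed that the incremental minimum cost flow problem, where change is the sum of the absolute changes in the arc flows, can be solved in polynomial time.

Their motivation was a railroad that accepts only a limited revision of its plan each month. Such a planner solves the incremental problem repeatedly, starting each time from the previous answer. Suppose that the data stay fixed and that the nearest optimal flow is at distance $D$. Moving straight toward it takes $\lceil D/k\rceil$ rounds. We ask how many rounds the planner takes by choosing an optimal increment every time.

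For spanning trees with distinct arc costs, nothing is lost. The exchange argument in Lemma 2.3 of Şeref et al. (2009) shows that each round brings in only arcs of the minimum spanning tree, so the process ends after $\lceil D/k\rceil$ rounds. Shioura (2018) proves a similar geodesic property for steepest descent on M-convex functions. In this paper, we determine almost exactly how much of this guarantee survives for flows when it may depend only on the size of the network. With $m$ arcs, the worst-case ratio of the number of rounds to $\lceil D/k\rceil$ lies between
$$2^{\Omega(m)}\qquad\text{and}\qquad 2^{O(m\log\log m)}.$$
The lower bound uses exponentially large costs, and it holds in dense networks. Thus a flow that is two increments from optimal can need $2^{\Omega(n^2)}$ rounds in a network with $n$ nodes, although the network has only $2^{O(n\log n)}$ cycles and spanning trees.

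Repeated minimization over a ball is known in convex optimization as the ball-proximal point method. With Euclidean balls it ends within $\lceil D^2/k^2\rceil$ rounds (Gruntkowska et al. 2025), and hence within four rounds whenever two suffice. Richtárik and Li (2026) show that this bound is asymptotically attained, and that the growth is linear in $D/k$ in fixed dimension. For general norms, Gruntkowska and Richtárik (2025) bound the decrease of the objective in each round. They also give an $\ell_\infty$ example in which one round increases the distance to the optimum. We show that in the $\ell_1$ norm the distance can grow by a factor exponential in the dimension, even for a linear objective over network flows.

For very small $k$, an optimal increment sends flow around cycles of minimum mean cost. The minimum mean cycle canceling algorithm is strongly polynomial (Goldberg and Tarjan 1989), and its iteration count is well understood (Radzik and Goldberg 1994). These results count cycles, just as the exponential examples of Zadeh (1973) count pivots and augmentations. An incremental planner pays instead for the amount of flow that is moved.

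The rest of the paper proceeds as follows. In §2, we define the process and prove the upper bounds. In §3, we construct the networks that give the lower bound. In §4, we summarize the results and the gap that remains.

## 2. Cycle Decomposition-Based Upper Bounds

In this section, we decompose every increment into cycles and bound the total flow sent around them. We treat superincreasing costs first and arbitrary costs afterward.

### 2.1. Repeated Incremental Minimum Cost Flow Problem

Let $G=(N,A)$ be a directed network with $n$ nodes and $m\ge2$ arcs. It has real arc costs $c$, real supplies, and capacities that may be infinite. Flows may be fractional, and we assume that a minimum cost flow exists. We write $\|\cdot\|$ for the $\ell_1$ norm and $G(x)$ for the residual network of a flow $x$.

We identify a path or cycle $W$ with its signed incidence vector in $\{0,\pm1\}^A$, and write $|W|$ for its number of arcs. We use the flow decomposition theorem in the following form (Ahuja et al. 1993). If $x$ and $x'$ are feasible, then $x'-x$ is a positive combination of cycles of $G(x)$, each of which agrees in sign with $x'-x$ on its arcs. We call this a *decomposition* of $x'-x$, and we call its coefficients *weights*.

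**Definition 2.1 (Run).** Let $x^0$ be a feasible flow that is not optimal, and let $k>0$. A *run* is a sequence $x^0,x^1,\dots$ in which $x^{r+1}$ minimizes $cx$ over the feasible flows $x$ with $\|x-x^r\|\le k$. Its *number of rounds* $T$ is the least $r$ for which $x^r$ is optimal. We let $x^*$ be an optimal flow nearest to $x^0$, and put $D=\|x^0-x^*\|$.

For a flow $x$ that is not optimal, let $\varepsilon(x)>0$ be the maximum of $-cW/|W|$ over the cycles $W$ of $G(x)$.

**Lemma 2.2.** *Suppose that $x^{r+1}$ is not optimal. Then $\|x^{r+1}-x^r\|=k$, and every cycle $W$ in a decomposition of $x^{r+1}-x^r$ satisfies $cW\le-\varepsilon(x^{r+1})|W|$. In particular, $\varepsilon(x^{r+1})\le\varepsilon(x^r)$, and the weights sum to at least $k/m$.*

*Proof.* Let $W'$ be a cycle of $G(x^{r+1})$ that attains $\varepsilon(x^{r+1})$. If some budget were unused, we could improve $x^{r+1}$ along $W'$. Hence $\|x^{r+1}-x^r\|=k$.

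For small $\delta>0$, both $x^{r+1}-2\delta W/|W|$ and $x^{r+1}+2\delta W'/|W'|$ are feasible. Their midpoint is feasible, and its distance from $x^r$ is at most $k-\delta+\delta$. It cannot be cheaper than $x^{r+1}$, so $-cW/|W|\ge\varepsilon(x^{r+1})$. The last two statements follow because $W$ is a cycle of $G(x^r)$ with at most $m$ arcs. $\square$

### 2.2. Superincreasing Costs

We call the costs *superincreasing* if the arcs of nonzero cost can be ordered so that each absolute cost exceeds the sum of the preceding ones. Such costs express a strict order of priorities among the arcs.

**Theorem 2.3.** *With superincreasing costs, every run has $T\le 1+m2^mD/k$.*

*Proof.* Define $c'$ by replacing the $i$th nonzero cost with $\pm2^{i-1}$, keeping its sign. Then $c'W$ and $cW$ have the same sign for every cycle $W$. Hence $x^*$ is also optimal for $c'$, and $c'x^0-c'x^*\le2^mD$. By Lemma 2.2, every round but the last uses only cycles with $c'W\le-1$. Each such round lowers $c'x$ by at least $k/m$. $\square$

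### 2.3. Arbitrary Costs

Any cost vector can be replaced by a bounded integer vector that gives the same signs on $\{0,\pm1\}$ vectors (Muroga et al. 1961, Frank and Tardos 1987). Using this in the preceding proof gives a ratio of $2^{O(m\log m)}$. We do better by replacing only the costs that matter at the current scale. We identify them by the arc-fixing argument of Tardos (1985) and Goldberg and Tarjan (1989).

Fix optimal node potentials and let $\bar c$ be the reduced costs. Put $w_a=|\bar c_a|$ and $z_a(x)=|x_a-x^*_a|$. By complementary slackness, an arc with $w_a>0$ is at the appropriate bound in $x^*$. Therefore
$$cx-cx^*=\sum_a w_az_a(x).$$
For a cycle $W$, let $s_a(W)=W_a\operatorname{sign}(\bar c_a)$. Then $cW=\sum_aw_as_a(W)$. If $w_a>0$, then $s_a(W)$ is the rate at which $z_a$ changes when flow is sent around $W$.

**Lemma 2.4.** *Let $x$ be feasible and not optimal, and let $\mu=\max\{w_a: z_a(x)>0\}$. Then*
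$$\varepsilon(x)\le\mu\le m\,\varepsilon(x)\qquad\text{and}\qquad cx-cx^*\le\varepsilon(x)\|x-x^*\|.$$

*Proof.* A cycle of $G(x)$ can have $s_a(W)=-1$ only if $z_a(x)>0$. This gives $\varepsilon(x)\le\mu$.

Now decompose $x^*-x$. All of its cycles have $s_a(W)\le0$ for every $a$. One of them contains an arc attaining $\mu$ and so costs at most $-\mu$. This gives $\mu\le m\varepsilon(x)$. Summing $-cW\le\varepsilon(x)|W|$ over the decomposition, with its weights, gives the last inequality. $\square$

**Theorem 2.5.** *With arbitrary real costs, every run has*
$$T\le4m^2(2\log_2m)^{4m}\lceil D/k\rceil .$$

*Proof.* If $D\le k$, then $T=1$, so assume that $D>k$. Put $L=2\log_2m\ge2$ and $\varepsilon_r=\varepsilon(x^r)$.

We divide the indices $r<T$ into consecutive *epochs*. The epoch that starts at $q$ consists of all $r\ge q$ with $\varepsilon_r\ge\varepsilon_q/m$. Its set of *relevant* arcs is
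$$R=\{a:\ \varepsilon_q/m\le w_a\le m\varepsilon_q\}.$$
Let $g=|R|$. By Lemma 2.4, $g\ge1$. The starting value $\varepsilon_q$ falls by a factor of more than $m$ between epochs, so an arc is relevant in at most two epochs. Thus the values of $g$ sum to at most $2m$, and there are at most $2m$ epochs.

Fix an epoch and let $Z=\|x^q-x^*\|_\infty$. Decompose each increment $x^{r+1}-x^r$ for which both $r$ and $r+1$ lie in the epoch. Let $\Phi$ be the total weight of all these cycles. By Lemma 2.2, each of them satisfies
$$cW\le-(\varepsilon_q/m)|W|. \tag{1}$$
We bound $\Phi$ in two ways. First, Lemma 2.4 gives $cx^q-cx^*\le\varepsilon_qmZ$. Together with (1), this yields
$$\Phi\le m^2Z. \tag{2}$$

Second, by Lemma 2.4, an arc with $w_a>m\varepsilon_q$ has $z_a=0$ throughout the epoch, so it lies on none of these cycles. The arcs with $w_a<\varepsilon_q/m$ contribute more than $-(\varepsilon_q/m)|W|$ to $\sum_a w_as_a(W)$. Hence (1) implies
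$$\sum_{a\in R}w_as_a(W)<0 .$$
Consider the polyhedron of all $\omega\in\mathbb R^R$ such that $\omega\cdot s\le-1$ for every $s\in\{0,\pm1\}^R$ with $\sum_{a\in R} w_as_a<0$. It contains a large multiple of $(w_a)_{a\in R}$, and its constraints include $\omega_a\ge1$. It therefore has a vertex $\omega$, and Cramer's rule gives $1\le\omega_a\le g!$.

The nonnegative quantity $\sum_{a\in R}\omega_az_a$ starts the epoch at no more than $g\cdot g!\,Z$. It falls by at least one for each unit of cycle weight. Therefore
$$\Phi\le g\cdot g!\,Z\le g^gZ. \tag{3}$$
If $g\le L$, we use (3). If $g>L$, we use (2) and $m^2=2^L\le L^g$. In both cases $\Phi\le L^gZ$.

At the start of the next epoch, the $\ell_\infty$ distance to $x^*$ is at most $Z+\Phi+k$. Thus $\max\{Z,k\}$ grows by a factor of at most $2+L^g\le L^{2g}$. It is initially at most $D$, so $\Phi\le L^{4m}D$ in every epoch. By Lemma 2.2, an epoch has at most $1+m\Phi/k$ indices. Consequently
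$$T\le2m(1+mL^{4m}D/k)\le4m^2L^{4m}D/k.\qquad\square$$

## 3. A Ladder-Based Lower Bound

In this section, we construct a network in which the flow doubles $\Omega(m)$ times on its way to an optimum. We first give conditions that force every run to follow a prescribed curve. We then describe the network and verify the conditions.

### 3.1. Lexicographic Costs and Tracks

Throughout §3, all supplies are zero and all capacities are infinite. Certain arcs $e_1,\dots,e_M$ have costs $c(e_j)=(2n+1)^{M-j}$, and the others cost zero. These costs are superincreasing, and the zero flow is optimal.

**Lemma 3.1.** *Among the feasible flows within distance $k$ of a feasible flow $x$, every cheapest one lexicographically minimizes the vector of flows on $e_1,\dots,e_M$.*

*Proof.* Write the increment as $y^+-y^-$, with $y^+\ge0$ and $0\le y^-\le x$, and add a slack variable to the budget constraint. The equations form a node-arc incidence matrix with one additional row of ones. This matrix has rank at most $n$. Expanding along the additional row shows that its subdeterminants are at most $n$ in absolute value.

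Every vector in the kernel of a matrix is a sum of support-minimal kernel vectors that agree with it in sign (Rockafellar 1969). So if a solution is not lexicographically minimal, some support-minimal kernel vector is a feasible and lexicographically improving direction. By Cramer's rule, we can scale it to have integer entries of absolute value at most $n$.

This direction lowers the first affected $e_j$ by at least one and changes each later arc by at most $2n$. Since $2n\sum_{l>j}c(e_l)<c(e_j)$, it lowers the cost. $\square$

We now describe a curve that empties $e_1,\dots,e_{M-1}$ in order. Start from a feasible flow $\xi^0$. Given $\xi^{j-1}$, let $F_j$ be its flow on $e_j$. Let $H_j$ be $G(\xi^{j-1})$ with $e_1,\dots,e_j$ removed in both directions. Choose a path $P_j$ in $H_j$ from the tail of $e_j$ to its head, called the *detour* of $e_j$. Let $W_j$ be the cycle formed by $P_j$ and the reversal of $e_j$, and put
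$$\xi^j=\xi^{j-1}+F_jW_j .$$
An arc of $H_j$ has *signed length* $-1$ if it reverses an arc of $P_{j-1}$, and $+1$ otherwise. We take $P_0$ to be empty. Signed lengths account for rounds that finish emptying one arc and begin on the next, because undoing part of the first move saves budget.

**Definition 3.2 (Track).** These data form a *track* if the following hold for $j=1,\dots,M-1$:

(i) $\xi^j$ is feasible, $F_j\ge1$, and $|P_j|\ge3$.

(ii) $P_j$ and $P_{j-1}$ use no common arc of $G$, in either direction.

(iii) $P_j$ is the unique simple path of minimum signed length between its ends in $H_j$.

*Phase $j$* of the track is the set $\{\xi^j-\rho W_j:\ 0<\rho\le F_j\}$.

By (ii), all arcs of $P_j$ have signed length $+1$. So (iii) implies that $P_j$ is also the unique path with the fewest arcs between its ends in $H_j$.

**Lemma 3.3.** *Let $x$ lie in phase $j\le M-2$ of a track, and let $0<k\le4$. Then the cheapest feasible flow within distance $k$ of $x$ is unique and lies in phase $j$ or phase $j+1$.*

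*Proof.* Write $x=\xi^j-\rho W_j$, and let $y$ be a cheapest feasible flow within distance $k$. By Lemma 3.1, $y$ vanishes on $e_1,\dots,e_{j-1}$, as $x$ does.

*Case 1.* $k\le\rho|W_j|$. The flow $x+(k/|W_j|)W_j$ is feasible and within the budget. By Lemma 3.1, $y$ lowers the flow on $e_j$ by at least $k/|W_j|$.

Decompose $y-x$. A cycle that lowers $e_j$ consists of the reversal of $e_j$ and a path whose arcs belong to $H_j$ or reverse arcs of $P_j$. Adding the reversals of the arcs of a shortest path creates no new shortest path. Hence each such cycle has at least $|W_j|$ arcs, with equality only for $W_j$. The budget now forces $y=x+(k/|W_j|)W_j$.

*Case 2.* $k>\rho|W_j|$. Now $\xi^j$ is within the budget. By Lemma 3.1, $y$ vanishes on $e_j$, and its flow on $e_{j+1}$ is $F_{j+1}-\sigma$ for some $0\le\sigma\le F_{j+1}$. Put $y'=\xi^j+\sigma W_{j+1}$. We claim that
$$\|y-x\|\ge\|y'-x\|,\quad\text{with equality only if }y=y'. \tag{4}$$

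First, every cycle $Q$ of $H_{j+1}$ with nonzero incidence vector has positive signed length. Indeed, $P_j+Q$ is a unit flow in $H_j$ between the ends of $P_j$, and its norm is $|P_j|$ plus the signed length of $Q$. It differs from the unique shortest path $P_j$, so its norm exceeds $|P_j|$.

Next, for every arc $a\ne e_j,e_{j+1}$, we have
$$|y_a-x_a|\ge|\xi^j_a-x_a|\pm|y_a-\xi^j_a| ,$$
where the sign is minus exactly when $y_a-\xi^j_a$ opposes $P_j$. By (ii), equality holds with the plus sign when $y$ is replaced by $y'$. The flows $y$ and $y'$ agree on $e_j$ and $e_{j+1}$.

Decompose $y-\xi^j$ and delete $e_{j+1}$ from its cycles. What remains are cycles of $H_{j+1}$, and paths of total weight $\sigma$ between the ends of $P_{j+1}$. By the last display, $\|y-x\|-\|y'-x\|$ is at least their total weighted signed length minus $\sigma|P_{j+1}|$. The cycles have positive signed length, and (iii) applies to the paths. This proves (4).

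The cycles $W_j$ and $W_{j+1}$ share no arc other than $e_{j+1}$. Hence
$$\|\xi^{j+1}-x\|\ge F_{j+1}|W_{j+1}|+\rho(|W_j|-2)>4\ge k .$$
By (4), it follows that $\sigma<F_{j+1}$. If $y\ne y'$, then $\|y'-x\|<k$. Sending a little more flow around $W_{j+1}$ would then give a flow within the budget that is lexicographically smaller than $y$. So $y=y'$. $\square$

### 3.2. The Ladder Network

The network consists of ladders numbered $0,\dots,h$, where $h\ge2$. Flow moves up a ladder one rung at a time. The detour of the top rung crosses two rungs of the next ladder, and the flow doubles when the two portions meet.

To use only $O(\sqrt h)$ nodes, we let the ladders share their sides. Put $p=\lceil\sqrt h\,\rceil$. Ladder $t$ uses left side $t\bmod p$ and right side $t\bmod(p+1)$. By the Chinese remainder theorem, no two ladders share both sides. Balogh et al. (2019) use the same device to pack a long chain into few vertices in bootstrap percolation.

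Sharing creates a difficulty: the middle of a long detour could choose other sides and reach the much cheaper rungs of a distant ladder. We prevent this with *switches*. These are arcs that the detour must cross backward, and they carry flow only on the sides currently in use.

We create *left nodes* $u_i^t$ and *right nodes* $v_i^t$ at *levels* $i=0,\dots,500$. Superscripts are read modulo $p$ on the left and modulo $p+1$ on the right. The constants are chosen for ease of verification. The arcs in items 1–3 are included once for each residue.

1. *Rails* $(u_i^t,u_{i+1}^t)$ and $(v_{i+1}^t,v_i^t)$, for $0\le i<500$. The rails $(u_{400}^t,u_{401}^t)$ and $(v_{301}^t,v_{300}^t)$ are the switches.
2. *Left links* $(u_{500}^t,u_0^{t+1})$ and $(u_{400}^t,u_{100}^{t+1})$, and *right links* $(v_0^{t+1},v_{300}^t)$ and $(v_{100}^{t+1},v_{500}^t)$.
3. *Spokes* from $v_{301}^t$ to a single *hub* node $o$, and from $o$ to $u_{401}^t$. Each spoke is a directed path of four arcs with its own interior nodes.
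4. A *return path* of seven arcs from $v_{200}^0$ to $u_{200}^0$, with its own interior nodes.
5. *Rungs* $a_i^t=(u_i^t,v_i^t)$, for $t=0$ and $200\le i\le500$, and for $1\le t\le h$ and $0\le i\le500$.

The network has $504(2p+1)+7$ nodes and $506(2p+1)+501h+308$ arcs, and it has no parallel arcs. The arcs $e_1,\dots,e_M$ are the rungs, ordered first by $t$ and then by $i$. *Ladder $t$* consists of the rungs $a_i^t$ and the rails of its two sides.

The initial flow $x^0=\xi^0$ sends one unit around the cycle formed by $a_{200}^0$ and the return path. For $i<500$, the detour of $a_i^t$ is
$$u_i^t,\ u_{i+1}^t,\ v_{i+1}^t,\ v_i^t. \tag{5}$$
For $t<h$, the detour of $a_{500}^t$ is the following path of 16 arcs, where the dots stand for spokes:
$$u_{500}^t,\ u_0^{t+1},\ v_0^{t+1},\ v_{300}^t,\ v_{301}^t,\ \dots,\ o,\ \dots,\ u_{401}^t,\ u_{400}^t,\ u_{100}^{t+1},\ v_{100}^{t+1},\ v_{500}^t. \tag{6}$$

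Just before $a_i^t$ is emptied, the flow has two properties.

(P1) If $i<100$, then $a_i^t$ and $a_{100}^t$ each carry $2^{t-1}$ units. If $i\ge100$, then $a_i^t$ carries $2^t$ units. All other rungs are empty.

(P2) If $i=0$, all switches are empty. If $i=500$, the two switches of ladder $t$ each carry $2^t$ units, and all other switches are empty.

Both follow by induction. The detours (5) move the flow up one level at a time, and at levels 300 and 400 they place $2^t$ units on a switch. The detour (6) removes exactly this amount from both switches. It also places $2^t$ units on each of $a_0^{t+1}$ and $a_{100}^{t+1}$. The switches are the only arcs that a detour crosses backward, so every $\xi^j$ is feasible. Conditions (i) and (ii) of Definition 3.2 now follow from (5) and (6).

### 3.3. Uniqueness of the Shortest Detours

**Lemma 3.4.** *The detours (5) and (6) form a track.*

*Proof.* It remains to check condition (iii). Let $e_j=a_i^t$. Let $Q$ be a simple path in $H_j$ from $u_i^t$ to $v_i^t$ with signed length at most $|P_j|$. We show that $Q=P_j$.

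The network $H_j$ has at most two arcs of negative signed length if $i>0$, and at most 15 if $i=0$. So $Q$ has at most 7 arcs if $0<i<500$, and at most 33 arcs in every case. We call two levels *near* if they differ by at most 33.

A rail changes the level by one, and a rung preserves it. Links end at multiples of 100, and no two links share a node. Hence a subpath of $Q$ that uses only left nodes, or only right nodes, contains at most one link. The links join the following pairs of levels:
$$\text{left: }\{0,500\},\ \{100,400\};\qquad\text{right: }\{0,300\},\ \{100,500\}. \tag{7}$$

The path $Q$ avoids the return path. If $0<i<500$, it would otherwise consist of those seven arcs and have signed length 7. If $i\in\{0,500\}$, it cannot reach level 200. That level differs by at least 100 from $i$ and from every level at which a link or spoke ends.

Away from the hub, $Q$ can therefore move from left to right only along a rung. By (P1), it can move from right to left only by reversing $a_{100}^t$, and only if $i<100$.

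*Claim.* Let $Q'$ be a subpath of $Q$ from $u_l^t$ to $v_{l'}^t$ that consists of a path of left nodes, one rung, and a path of right nodes. Suppose that $l=l'$, or that $t\ge1$ and $l,l'\le100$. Then $Q'$ lies in ladder $t$.

If $Q'$ contains exactly one link, then (7) gives $|l-l'|>100$, which is impossible. Suppose that it contains two links. They must have an end level in common. By (7), the levels $(l,l')$ are then near $(500,300)$, $(400,500)$, or $(0,100)$. Only the last pair is compatible with the assumption, and it requires $t\ge1$.

In that case the links are $(u_{500}^{t-1},u_0^t)$ and $(v_{100}^t,v_{500}^{t-1})$. So the rung of $Q'$ joins the two sides of ladder $t-1$. By the Chinese remainder theorem it belongs to that ladder, and so it was removed from $H_j$. Hence $Q'$ contains no link. Its rung joins the two sides of ladder $t$ and belongs to that ladder. This proves the claim.

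*Case 1. $Q$ avoids the hub.* Split $Q$ at the reversal of $a_{100}^t$, if it uses that arc. The claim applies to each piece, so $Q$ lies in ladder $t$. The rungs of this ladder at levels up to $i$ have been removed. Therefore $i<500$, and the simple path $Q$ never goes below level $i$.

It follows that $Q$ has no arc of negative signed length. For $i>0$, those arcs have an end at level $i-1$. For $i=0$, those that are rails or rungs lie at level 100 or above. So $Q$ has at most three arcs and is the path (5).

*Case 2. $Q$ visits the hub.* Passing through the hub takes eight arcs, so $i\in\{0,500\}$. The path does not reverse $a_{100}^t$ before reaching the hub. Otherwise $i=0$, and by the claim its initial piece would climb 100 levels within ladder $t$.

The initial left nodes of $Q$ are near levels 0 and 500, where no spoke ends. Thus $Q$ crosses one rung and stays on right nodes until it enters a spoke at level 301. By (7), it must take a link from level 0 to level 300 and then reverse a switch. By (P2), this is impossible if $i=0$. So $i=500$, and the switch belongs to ladder $t$. Consequently $Q$ begins with the link $(u_{500}^t,u_0^{t+1})$, reaches $v_0^{t+1}$ by rails and one rung, and then follows (6) to the hub.

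Now read $Q$ backward from $v_{500}^t$. Its final right nodes are near levels 500 and 100, so they are entered by a rung. Since $i=500$, no rung can be reversed. The preceding left nodes must therefore be entered from a spoke, at level 401. By (7), $Q$ then reverses a switch and takes a link from level 400 to level 100. By (P2), this switch also belongs to ladder $t$. So $Q$ follows (6) from the hub to $u_{100}^{t+1}$, reaches $v_{100}^{t+1}$ by rails and one rung, and ends with the link $(v_{100}^{t+1},v_{500}^t)$.

The two arcs of negative signed length are the reversed rails that leave $u_{500}^t$ and enter $v_{500}^t$. The path $Q$ uses neither. Its signed length is thus at least 16, with equality only for the path (6). $\square$

We can now state the lower bound.

**Theorem 3.5.** *For every integer $h\ge2$, there is a minimum cost flow instance with $O(\sqrt h)$ nodes, $O(h)$ arcs, and no parallel arcs, together with an initial flow for which $D=8$, such that for every $0<k\le4$, every run has*
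$$T\ge2^h/k .$$
*The costs are nonnegative, superincreasing integers with $O(h\log h)$ bits each.*

*Proof.* Take the ladder network. An optimal flow vanishes on all rungs. Rungs are the only arcs that leave the set of left nodes, so an optimal flow also vanishes on the return path. Since the zero flow is optimal, $D=8$.

No flow in any phase of the track is optimal, and $x^0$ lies in phase 1. By Lemmas 3.3 and 3.4, a run must visit phase $M-1$ before it reaches an optimum. In that phase, $a_{499}^h$ and $a_{500}^h$ together carry $2^h$ units. Both are empty in $x^0$, and a round changes the flow by at most $k$. $\square$

**Corollary 3.6.** *Let $m$ be sufficiently large and let $m\le n^2$. Over all runs in networks with at most $n$ nodes and at most $m$ arcs, the supremum of $T/\lceil D/k\rceil$ is at least $2^{\Omega(m)}$ and at most $2^{O(m\log\log m)}$. For superincreasing costs it is $2^{\Theta(m)}$. Both statements remain true under the restriction $D=2k$.*

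*Proof.* Apply Theorem 3.5 with $k=4$ and $h=\lfloor\gamma m\rfloor$, where $\gamma>0$ is a small absolute constant. The network then has at most $\sqrt m\le n$ nodes and at most $m$ arcs. The upper bounds are Theorems 2.3 and 2.5. $\square$

Lemma 3.3 concerns one round at a time, which gives two further consequences. First, the total change is at least $2^h$ for any sequence of budgets in $(0,4]$. In particular, a planner who optimizes several rounds ahead and then carries out the whole plan still needs at least $2^h/k$ rounds, as long as each plan has total budget at most $D/2$.

Second, the lemma with small $k$ shows that $W_j$ is the unique minimum mean cycle of $G(\xi^{j-1})$ for $j\le M-2$. So minimum mean cycle canceling also follows the track. Starting from one unit on a cycle of eight arcs, it builds an arc flow of $2^{\Omega(n^2)}$ units, although the zero flow is optimal.

## 4. Conclusion

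We have studied the repeated use of optimal increments for the minimum cost flow problem. Each increment can be computed in polynomial time. With exponentially large costs, however, the sequence can take $2^{\Omega(m)}$ rounds when two suffice, even when $m$ is proportional to $n^2$. For arbitrary real data, it takes at most $\lceil D/k\rceil\,2^{O(m\log\log m)}$ rounds. For superincreasing costs, the exponent of the worst-case ratio is $\Theta(m)$. For general costs, our bounds leave a factor of $\log\log m$ in the exponent, and we do not know whether it is necessary.
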